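\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\hj}{{\hat\jmath}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Minimax Hyperparameter Selection via Early Stopping\\
for Bayesian Semilinear PDEs with Non-Lipschitz Non-linearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine optimal rates for recovering the parameter $f$ of a semilinear PDE whose non-linearity has only a modulus of continuity $\omega$, and attain them with Gaussian priors scaled by early stopping. Tienstra and Hastermann obtain a rate for $f$ by applying $\omega$ to a suboptimal rate for the linearised parameter $v=\LL u_f$. We show that, with a multiscale discrepancy principle, the linearised posterior for $f$ contracts adaptively at the rate
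\[
n^{-\beta/(2\beta+2p+d)}+\omega\big(n^{-(\beta+p-k)/(2\beta+2p+d)}\big).
\]
Here $\beta$ is the smoothness of $v$, and $p$ and $k$ are the orders of $\LL$ and of the non-linearity. A matching lower bound holds for every concave $\omega$. We then assume smoothness of $f$ instead of $v$. For $-\Delta u+g(u)=f$ with monotone $g$ we find the minimax rate and attain it adaptively with a recentred Gaussian prior. For $g(u)=u_+^\gamma$ and $\beta>d/2$ this rate is $n^{-\beta/(2\max\{\beta+2,\,\beta/\gamma\}+d)}$. The main tool is a stability estimate, derived from the maximum principle, in which $\omega$ acts only on a weak norm of the state. No rate carries a logarithmic loss, and under tail conditions we give credible sets of optimal size with uniform coverage.
\end{abstract}

\section{Introduction}\label{sec:intro}

The accuracy of a Bayesian method for a PDE-constrained inverse problem depends on the scale of the prior, and the best scale depends on the unknown smoothness of the truth. Early stopping selects the scale from the residuals. In this paper we ask how accurate the resulting posterior can be when the equation is semilinear and its non-linearity is merely continuous. Let $\OO\subset\mathbb R^d$ be a bounded smooth domain and let $u_f$ solve
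\begin{equation}\label{eq:pde}
\LL u=c(u;f)\quad\text{on }\OO,
\end{equation}
with homogeneous boundary conditions. Here $\LL$ is a linear differential operator of order $p$ and $c$ is known. Known boundary data can be absorbed into $c$. We wish to infer $f_0$ from
\begin{equation}\label{eq:obs}
Y=u_0+\zeta,\qquad u_0=u_{f_0},\qquad \zeta=n^{-1/2}\Xi,
\end{equation}
where $\Xi$ is Gaussian white noise on $L^2(\OO)$.

\begin{example}[Reaction of fractional order]\label{ex:guide}
For $0<\gamma\le1$ consider
\begin{equation}\label{eq:frac}
-\Delta u+u_+^\gamma=f\quad\text{on }\OO,\qquad u=0\quad\text{on }\partial\OO .
\end{equation}
This equation describes diffusion with an absorbing reaction of order $\gamma$, see \cite{AP}. For $\gamma<1$ the reaction term is not Lipschitz. We collect our results for it in Section~\ref{sec:ex-frac}.
\end{example}

\subsection{Statistical Model and Bayesian Approach}

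Following Koers, Szab\'o and van der Vaart \cite{KSV}, put $v=\LL u$ and $\KK=\LL^{-1}$. Then $Y=\KK v_0+\zeta$ is a linear model. A prior $v\sim\mathcal N(0,\tau^2C_0)$ of regularity $\alpha>0$ gives a Gaussian posterior for $v$. Its image under a solution map $e$ with $f=e(v)$ is the posterior for $f$. We say that it contracts at rate $\epsilon_n$ if $\Pi(\|f-f_0\|>M_n\epsilon_n\mid Y)\to0$ in probability for every $M_n\to\infty$.

Tienstra and Hastermann \cite{TH} choose $\tau$ by the discrepancy principle in a single projection dimension. Their main result \cite[Theorem 3.1]{TH} states that, if $e$ has modulus of continuity $\omega$, the posterior contracts at the rate
\begin{equation}\label{eq:old}
\omega\big(n^{-(\beta-\alpha-d/2)/(2\beta+2p+1)}\big).
\end{equation}
We have written this in terms of the smoothness $\beta$ of $v_0$. The smoothness index of \cite{TH} is that of $C_0^{-1/2}v_0$, namely $\beta-\alpha-d/2$, and we have taken the square root of the bound on the squared distance in \cite[Lemma 3.2]{TH}.

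There are three losses in \eqref{eq:old}. The inner rate is polynomially slower than the minimax rate for $v_0$. The modulus is applied to the error in $v$, although the non-linearity sees only lower derivatives of $u$, which are easier to estimate. Finally, a rough non-linearity can make $v_0$ rough however smooth $f_0$ is.

\subsection{Main Contributions and Outline}

We remove the first two losses for general semilinear equations, and the third for monotone source problems.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We keep the linearisation and the Gaussian priors, and impose the discrepancy principle at every finer resolution. If the non-linearity involves derivatives of $u$ up to order $k$, then \eqref{eq:old} improves to
\[
n^{-\beta/(2\beta+2p+d)}+\omega\big(n^{-(\beta+p-k)/(2\beta+2p+d)}\big),
\]
see Theorem~\ref{thm:main}. The rule uses none of $\beta$, $k$, $\omega$. It adapts over $0<\beta\le2\alpha+p+d$, and over any larger bounded range if finitely many prior variances are increased.
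\item This rate is optimal for every concave $\omega$ and every integer $k<p$, see Theorem~\ref{thm:lower}. In particular, a $\gamma$-H\"older non-linearity costs nothing when $\gamma\ge\beta/(\beta+p-k)$, and this threshold is exact.
\item For $-\Delta u+g(u)=f$ with monotone $g$, we assume only that $f_0$ has smoothness $\beta$. An early-stopped posterior with a data-driven prior mean then contracts at the rate
\begin{equation}\label{eq:star}
\epsilon_n^*=\inf_{0<h\le1}\Big\{h^\beta+h^{-2}(nh^d)^{-1/2}+\omega\big((nh^d)^{-1/2}\big)\Big\},
\end{equation}
see Theorem~\ref{thm:source}. This is the minimax rate whenever $g$ attains its modulus at the origin, see Theorem~\ref{thm:source-lower}. Below the threshold in (C2) it is strictly faster than the rate in (C1).
\item Under tail conditions, enlarged credible sets have uniform frequentist coverage and diameters of these optimal orders, see Corollaries~\ref{cor:cover} and~\ref{cor:cover2}.
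\end{enumerate}
Section~\ref{sec:back} sets up the priors and the stopping rule. Section~\ref{sec:general} treats general equations and Section~\ref{sec:source} the source problem. Examples are in Section~\ref{sec:examples}, and Section~\ref{sec:concl} concludes. Standard results used in the proofs are stated in Appendix~\ref{app}.

\subsection{Previous Work}

Residual-based early stopping under white noise was analysed in \cite{BHR1,BHR2}, where a single projection dimension is shown to restrict the range of adaptation. Its use for scaling a Gaussian prior is due to \cite{T}. Smoothed residuals appear in \cite{BM,St}, and the idea of requiring the discrepancy principle at many discretisation levels is due to Jahn \cite{J1,J2}. Our stopping rule combines these two devices, and we do not claim it as a new principle. In Section~\ref{sec:source} we also select among the iterates computed before stopping, as in \cite{BHR1}, using Lepski's comparison \cite{Lep}.

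For Gaussian priors in linear models, likelihood-based scaling is studied in \cite{SVZ1}, and the polished tail condition for coverage comes from \cite{SVZ2}. The closest result to Theorem~\ref{thm:main}(i) is \cite[Theorem 3.2]{KSV}. It gives adaptive rates for $v$ in a scale of Sobolev norms, up to logarithmic factors, when the prior regularity is chosen by empirical or hierarchical Bayes. The transfer to $f$ in \cite{KSV} requires a Lipschitz solution map. For methods acting directly on $f$, rates are usually deduced from a forward rate and a stability estimate \cite{NGW}. Recent adaptive results of this kind, with applications to the Darcy and Schr\"odinger problems, are \cite{W,GS}. We are not aware of earlier minimax rates for non-Lipschitz semilinear equations.

The posterior mean in Section~\ref{sec:source} is a preconditioned form of Lavrentiev regularisation for monotone operators, and we use the energy inequality that is standard for that method. See \cite{HKR,BH} for deterministic noise and \cite{SSD} for square-integrable random noise. The barrier argument in Proposition~\ref{prop:stab} is modelled on non-degeneracy estimates for the obstacle problem \cite{Caf}.

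\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\OO)$, and $B(x,t)$ for Euclidean balls. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on the resolution level, or on the truth within the stated class. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is subadditive, and
\begin{equation}\label{eq:concave}
\omega(t)\le(1\vee t/s)\,\omega(s)\quad(s>0),\qquad
\|\omega(|z|)\|\le(1+|\OO|^{1/2})\,\omega(\|z\|).
\end{equation}
The second inequality follows from the first with $s=\|z\|$.

\section{Background Theory}\label{sec:back}

\subsection{Linearisation of Semilinear Equations}

Let $e:L^2(\OO)\to L^2(\OO)$ be measurable with $e(v_0)=f_0$. Its values far from $v_0$ play no role.

\begin{assumption}\label{ass:e}
There are $L,R_0>0$, $k\in[0,p]$ and a modulus $\omega$ such that, for $\|v-v_0\|\le R_0$,
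\[
\|e(v)-f_0\|\le L\|v-v_0\|+\omega\big(\|\KK(v-v_0)\|^{1-k/p}\|v-v_0\|^{k/p}\big).
\]
\end{assumption}

For $k=p$ this only says that $e$ has a modulus of continuity at $v_0$, as in \cite{TH}. Semilinear equations usually allow a smaller $k$.

\begin{lemma}\label{lem:verify}
Let $\KK:L^2(\OO)\to H^p(\OO)$ be bounded. Suppose that, for $\|v-v_0\|\le R_0$, the pair $u=\KK v$, $f=e(v)$ solves \eqref{eq:pde} and satisfies
\begin{equation}\label{eq:verify}
\|f-f_0\|\le L\|c(u;f)-c(u;f_0)\|,\qquad
\|c(u;f_0)-c(u_0;f_0)\|\le\omega(\|u-u_0\|_{H^k}).
\end{equation}
Then Assumption~\ref{ass:e} holds with a constant multiple of $\omega$.
\end{lemma}
\begin{proof}
We have $c(u;f)-c(u;f_0)=(v-v_0)-(c(u;f_0)-c(u_0;f_0))$. Now apply \eqref{eq:verify}, the interpolation inequality $\|\KK z\|_{H^k}\lesssim\|\KK z\|^{1-k/p}\|z\|^{k/p}$, and \eqref{eq:concave}.
\end{proof}

Under \cite[Assumption 2.1]{TH}, the map $e$ exists by \cite[Lemma 3.1]{TH}, and condition (C3) of that assumption implies the first inequality in \eqref{eq:verify}. By \eqref{eq:concave}, the second holds up to constants whenever $c(u;f_0)(x)$ depends on $(\partial^a u(x))_{|a|\le k}$ with modulus $\omega$.

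\subsection{Early Stopping in the Bayesian Context}\label{sec:stop}

As in \cite{TH}, we assume that there are orthonormal bases $(\varphi_i)$ and $(\psi_i)$ with
\[
\KK\varphi_i=\sigma_i\psi_i,\quad\sigma_i\asymp i^{-p/d},\qquad
C_0\varphi_i=\lambda_i\varphi_i,\quad\lambda_i\asymp i^{-1-2\alpha/d}.
\]
Coordinates of $v$ refer to $(\varphi_i)$, and those of $u$, $Y$ and $\zeta$ to $(\psi_i)$. Put $\nu_i=\lambda_i^{-1/(2\alpha+d)}\asymp i^{1/d}$. The norm $\|v\|_\beta^2=\sum_i\nu_i^{2\beta}v_i^2$ defines the Sobolev scale $H_d^\beta$ of \cite{TH}. For levels $j=0,1,\dots$ let
\[
r=\alpha+\frac{p+d}2,\qquad h_j=2^{-j},\qquad \xi_{ji}=h_j\nu_i .
\]
Let $P_j$ be the projection on the coordinates with $\xi_{ji}\le1$, and let $t_j(v)=\|v-P_jv\|$. We measure residuals in the weak norms
\[
|z|_j^2=\sum_i(1\vee\xi_{ji})^{-2r}z_i^2,\qquad\text{with noise levels}\quad\delta_j^2=\mathbb E|\zeta|_j^2 .
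\]
The $\delta_j$ are known and non-decreasing in $j$. Since
\begin{equation}\label{eq:sum}
\sum_i(1\vee\xi_{ji})^{-t}\asymp h_j^{-d}\qquad(t>d),
\end{equation}
we have $\delta_j\asymp(nh_j^d)^{-1/2}$. The variable $n|\zeta|_j^2$ has mean $n\delta_j^2$ and variance at most $2n\delta_j^2$. Chebyshev's inequality and a union bound therefore give
\begin{equation}\label{eq:event}
P(E_l^c)\lesssim h_l^d,\qquad E_l:=\{|\zeta|_j\le2\delta_j\text{ for all }j\ge l\}.
\end{equation}

Fix $\bar\beta\ge2r$, the largest smoothness to which we wish to adapt, and let $q(\xi)=(1\vee\xi)^{2r}(1\wedge\xi)^{\bar\beta}$. At level $j$ the prior scale is $\tau_j^2=\mu_jh_j^{-2r}/n$, where $\mu_j>0$ is specified below. The prior covariance $\Gamma_j$ is diagonal with entries
\begin{equation}\label{eq:prior}
\Gamma_{ji}=\tau_j^2\lambda_i(1\wedge\xi_{ji})^{2r-\bar\beta}=\frac{\mu_j\nu_i^p}{n\,q(\xi_{ji})}.
\end{equation}
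For $\bar\beta=2r=2\alpha+p+d$ this is the family $\tau_j^2C_0$ of \cite{TH}. A larger $\bar\beta$ increases finitely many variances. We write $\rho_j=\mu_j\delta_j$.

Let $\hat u_j$ be the posterior mean of $u$ at level $j$, and let $J=\lceil d^{-1}\log_2n\rceil$. Starting from a level $j_0$, we increase the scale and stop at
\begin{equation}\label{eq:T}
T=\min\big\{j_0\le j\le J:\ |Y-\hat u_j|_l\le\kappa\delta_l\ \text{ for }l=j,\dots,J\big\},
\end{equation}
with $T=J$ if the set is empty. The decision at level $j$ uses only the current residual.

\section{General Theoretical Results}\label{sec:general}

In this section $\mu_j=h_j^{-p}$, $j_0=\lceil\log\log n\rceil$ and $\kappa\ge3$. We first bound the errors in $v$ and in $\KK v$ simultaneously. We then transfer the bounds to $f$, prove optimality, and treat coverage.

The posterior $\widetilde\Pi_j(\cdot\mid Y)$ for the prior $\mathcal N(0,\Gamma_j)$ is the law of $\hat v_j+Z_j$, where
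\[
\hat v_{ji}=\frac{s_{ji}Y_i}{\sigma_i},\qquad
Z_{ji}\overset{\rm ind}{\sim}\mathcal N\Big(0,\frac{s_{ji}}{n\sigma_i^2}\Big),\qquad
s_{ji}=\frac{n\sigma_i^2\Gamma_{ji}}{1+n\sigma_i^2\Gamma_{ji}} .
\]
Here $\hat u_j=\KK\hat v_j$, and we denote the image of $\widetilde\Pi_j$ under $e$ by $\Pi_j$. From \eqref{eq:prior},
\begin{equation}\label{eq:filter}
s_{ji}\asymp(1\vee\xi_{ji})^{-2r-p},\qquad 1-s_{ji}\asymp(1\wedge\xi_{ji})^{\bar\beta+p}.
\end{equation}
Define $\tn{v}_l=\|v\|+h_l^{-p}\|\KK v\|$.

\begin{lemma}\label{lem:linear}
Let $j\le l$. Then $\mathbb E\tn{Z_j}_l^2\lesssim\rho_l^2$. If $|\zeta|_l\le2\delta_l$ and $|Y-\hat u_j|_l\le\kappa\delta_l$, then also
\[
\tn{\hat v_j-v_0}_l\lesssim t_l(v_0)+\rho_l .
\]
\end{lemma}
\begin{proof}
Since $\xi_{ji}\ge\xi_{li}$, \eqref{eq:filter} gives $s_{ji}\lesssim(1\vee\xi_{li})^{-2r-p}$. As $2r-p>d$, \eqref{eq:sum} yields
\[
\mathbb E\tn{Z_j}_l^2\le\frac2n\sum_is_{ji}(\sigma_i^{-2}+h_l^{-2p})
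\lesssim\frac{h_l^{-2p}}n\sum_i(1\vee\xi_{li})^{p-2r}\asymp\rho_l^2 .
\]
On the coordinates with $\xi_{li}\le1$ we have $\sigma_i\gtrsim h_l^p$. Hence
\[
\tn{P_l(\hat v_j-v_0)}_l\lesssim h_l^{-p}|\hat u_j-u_0|_l\le(\kappa+2)\rho_l .
\]
On the remaining coordinates $\sigma_i\lesssim h_l^p$ and $s_{ji}/\sigma_i\lesssim h_l^{-p}\xi_{li}^{-2r}$. Because $\hat v_{ji}-v_{0,i}=-(1-s_{ji})v_{0,i}+s_{ji}\zeta_i/\sigma_i$, these coordinates contribute at most a constant times $t_l(v_0)+h_l^{-p}|\zeta|_l$.
\end{proof}

Write
\[
\epsilon_{n,k}=n^{-(\beta+p-k)/(2\beta+2p+d)},\qquad\epsilon_n=\epsilon_{n,p}=n^{-\beta/(2\beta+2p+d)} .
\]

\begin{theorem}[Contraction]\label{thm:main}
Let $0<\beta\le\bar\beta$ and $R>0$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$ such that, with probability tending to one uniformly over $\|v_0\|_\beta\le R$,
\[
\int\Big(\frac{\|v-v_0\|}{\epsilon_n}+\frac{\|\KK(v-v_0)\|}{\epsilon_{n,0}}\Big)^2\,d\widetilde\Pi_T(v\mid Y)\le C .
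\]
\item Under Assumption~\ref{ass:e}, the posterior $\Pi_T(\cdot\mid Y)$ contracts to $f_0$ at the rate $\epsilon_n+\omega(\epsilon_{n,k})$. This holds uniformly over all $\|v_0\|_\beta\le R$ that satisfy the assumption with the same $L,R_0,k,\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:filter} and $\beta\le\bar\beta$, there is $C_*$ with $(1-s_{ji})\sigma_i\nu_i^{-\beta}\le C_*h_j^{\beta+p}$ for all $i,j$. Let $j^*$ be the first level with $C_*Rh_j^{\beta+p}\le\delta_j$. Then $h_{j^*}\asymp n^{-1/(2\beta+2p+d)}$. In particular $j^*-j_0\to\infty$, $J-j^*\to\infty$ and $P(E_{j^*})\to1$.

The residual $Y-\hat u_j$ has coordinates $(1-s_{ji})(\sigma_iv_{0,i}+\zeta_i)$. On $E_{j^*}$ it follows that
\[
|Y-\hat u_{j^*}|_l\le\delta_{j^*}+2\delta_l\le\kappa\delta_l\qquad(l\ge j^*).
\]
Thus $T\le j^*<J$, and the inequalities in \eqref{eq:T} hold at $j=T$. Apply Lemma~\ref{lem:linear} with $j=T$ and $l=j^*$. Since $t_{j^*}(v_0)\le Rh_{j^*}^\beta\asymp\rho_{j^*}\asymp\epsilon_n$, we get
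\begin{equation}\label{eq:both}
\tn{\hat v_T-v_0}_{j^*}\lesssim\epsilon_n,\qquad
\int\tn{v-\hat v_T}_{j^*}^2\,d\widetilde\Pi_T(v\mid Y)\lesssim\epsilon_n^2 .
\end{equation}
As $h_{j^*}^p\epsilon_n\asymp\epsilon_{n,0}$, this proves (i).

Suppose that the bracket in (i) is at most $M$, where $1\le M\le R_0/\epsilon_n$. We have $\epsilon_{n,0}^{1-k/p}\epsilon_n^{k/p}=\epsilon_{n,k}$, so Assumption~\ref{ass:e} and \eqref{eq:concave} give
\begin{equation}\label{eq:transfer}
\|e(v)-f_0\|\le M\big(L\epsilon_n+\omega(\epsilon_{n,k})\big).
\end{equation}
Given $M_n\to\infty$, take $M=\min\{M_n/(L+1),R_0/\epsilon_n\}$. Markov's inequality and (i) then prove (ii).
\end{proof}

Both lower bounds in this paper use the following construction. Let $p$ be even and $\LL=(-\Delta)^{p/2}$ with Dirichlet conditions. For small $h$, choose $N\asymp h^{-d}$ disjoint balls $B(x_i,h/2)\subset\OO$. For $b\in C_c^\infty(B(0,1/2))$ and $\theta\in\{0,1\}^N$, put $b_\theta=\sum_i\theta_i\,b((\cdot-x_i)/h)$. Then
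\begin{equation}\label{eq:bump}
\|b_\theta\|_\beta\lesssim h^{-\beta}\qquad(\beta\ge0).
\end{equation}
Indeed, $\|b_\theta\|_{pt}\asymp\|\LL^tb_\theta\|\lesssim h^{-pt}$ for integers $t\ge0$, and H\"older's inequality gives the intermediate exponents.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\LL$ be as just described, let $k\in\{0,\dots,p-1\}$, and let $\omega$ be any modulus. Consider
\[
\LL u+\omega\big((\partial_1^ku)_+\big)=f,\qquad\text{so that}\quad e(v)=v+\omega\big((\partial_1^k\KK v)_+\big).
\]
Assumption~\ref{ass:e} holds at every $v_0$ with a fixed multiple of $\omega$. For all $\beta,R>0$ there is $c_1>0$ such that, for large $n$ and every estimator $\tilde f$,
\[
\sup_{\|v_0\|_\beta\le R}P_{v_0}\Big(\|\tilde f-e(v_0)\|\ge c_1\big(\epsilon_n+\omega(\epsilon_{n,k})\big)\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
The first claim follows from subadditivity, \eqref{eq:concave} and Lemma~\ref{lem:verify}. For the second, choose $b$ equal to $2y_1^k+2(-1)^{p/2}y_1^p$ near $y=0$. Then $\LL b>1$ and $\partial_1^kb>1$ on a neighbourhood of $0$. Let $h=n^{-1/(2\beta+2p+d)}$ and $u_\theta=ah^{\beta+p}b_\theta$ with $0<a\le1$. Then $v_\theta=\LL u_\theta=ah^\beta(\LL b)_\theta$. By \eqref{eq:bump}, $\|v_\theta\|_\beta\lesssim a$ and $n\|u_\theta\|^2\lesssim a^2N$. Fix $a$ so that these are at most $R$ and $N/100$.

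On the $i$th ball, $f_\theta=e(v_\theta)$ vanishes if $\theta_i=0$. If $\theta_i=1$, then on a fixed fraction of the ball
\[
f_\theta\ge ah^\beta+\omega(ah^{\beta+p-k})\ge a\big(\epsilon_n+\omega(\epsilon_{n,k})\big).
\]
Lemma~\ref{lem:fano} therefore applies with $s\asymp\epsilon_n+\omega(\epsilon_{n,k})$.
\end{proof}

To obtain credible sets of this size, we control $v$ and $\KK v$ together. Fix $\eta\in(0,1)$, let $\hat r_n$ be the posterior $(1-\eta)$-quantile of $\tn{v-\hat v_T}_T$, and for $\Lambda\ge1$ put
\[
\mathcal S_n(\Lambda)=\{e(v):\tn{v-\hat v_T}_T\le\Lambda\hat r_n\}.
\]
We use the polished tail condition of \cite{SVZ2} in its dyadic form: for an integer $m\ge1$,
\begin{equation}\label{eq:pt}
t_{l+m}(v_0)\le t_l(v_0)/2\qquad\text{for all }l\ge m .
\end{equation}
It holds in particular for the power sequences considered in \cite[Corollary 3.1]{TH}.

\begin{corollary}[Coverage]\label{cor:cover}
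For every $m$ there is $\Lambda$ such that, for all $0<\beta\le\bar\beta$ and $R>0$, we have $P(f_0\in\mathcal S_n(\Lambda))\to1$ uniformly over $\|v_0\|_\beta\le R$ satisfying \eqref{eq:pt}. Under Assumption~\ref{ass:e}, the diameter of $\mathcal S_n(\Lambda)$ is $O_P(\epsilon_n+\omega(\epsilon_{n,k}))$, whether or not \eqref{eq:pt} holds.
\end{corollary}
\begin{proof}
By \eqref{eq:filter}, the variances of the $Z_{ji}$ are $\lesssim h_j^{-2p}/n$, and are of this order for $h_j^{-d}\le i\le2h_j^{-d}$. Together with Lemma~\ref{lem:linear}, this shows that $\|Z_j\|^2$ has mean $\asymp\rho_j^2$ and variance $\lesssim h_j^d\rho_j^4$. As $T\ge j_0\to\infty$, Chebyshev's inequality gives $\hat r_n\gtrsim\rho_T$. Markov's inequality and Lemma~\ref{lem:linear} give $\hat r_n\lesssim\rho_T$.

Work on $E_{j_0}$, where $T\le j^*\le J-m$ for large $n$. By \eqref{eq:pt}, $t_T(v_0)\le2\|(P_{T+m}-P_T)v_0\|$. On this band of coordinates $1-s_{Ti}\gtrsim1$ and $\sigma_i\gtrsim h_{T+m}^p$, and
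\[
(1-s_{Ti})\sigma_iv_{0,i}=(Y-\hat u_T)_i-(1-s_{Ti})\zeta_i .
\]
The inequality in \eqref{eq:T} with $l=T+m$ now gives $t_T(v_0)\lesssim\rho_{T+m}\lesssim\rho_T$. Lemma~\ref{lem:linear} with $j=l=T$ yields $\tn{\hat v_T-v_0}_T\lesssim\hat r_n$, with a constant independent of $\beta$ and $R$. This proves coverage.

Every $v$ in the credible ball satisfies $\|v-\hat v_T\|\lesssim\rho_T\lesssim\epsilon_n$ and $\|\KK(v-\hat v_T)\|\lesssim\delta_T\lesssim\epsilon_{n,0}$. The diameter bound follows from \eqref{eq:both} and \eqref{eq:transfer}.
\end{proof}

\section{Extension to Smoothness of the Original Parameter}\label{sec:source}

So far, as in \cite{KSV,TH}, smoothness was imposed on $v_0$. This is restrictive for rough non-linearities. In Example~\ref{ex:guide}, let $f_0$ be smooth and suppose that $u_0$ has an interior zero with non-zero gradient. Then $v_0=f_0-(u_0)_+^\gamma$ has the local singularity of $t\mapsto t_+^\gamma$, and does not belong to $H^{\gamma+1/2}$. We now obtain rates governed by $f_0$ alone, for the equation
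\begin{equation}\label{eq:source}
-\Delta u+g(\cdot,u)=f\quad\text{on }\OO,\qquad u=0\quad\text{on }\partial\OO .
\end{equation}

\begin{assumption}\label{ass:g}
The function $g:\OO\times\mathbb R\to\mathbb R$ is measurable, $g(\cdot,0)\in L^2(\OO)$, and for a modulus $\omega$,
\[
0\le g(x,t)-g(x,s)\le\omega(t-s)\qquad(x\in\OO,\ s\le t).
\]
\end{assumption}

This assumption holds throughout the section. For $f\in L^2$, equation \eqref{eq:source} is the Euler--Lagrange equation of a strictly convex coercive functional on $H_0^1$. It thus has a unique solution $G(f)$, which lies in $H^2\cap H_0^1$ because $g$ grows at most linearly. If $F=f-f'$ and $w=G(f)-G(f')$, then monotonicity of $g$ gives
\begin{equation}\label{eq:mono}
\|\nabla w\|^2\le\langle F,w\rangle .
\end{equation}

\subsection{Recentring the Prior}

Take $C_0=(-\Delta)^{-\alpha-d/2}$. Then $\varphi_i=\psi_i$ are the Dirichlet eigenfunctions, $\nu_i^2$ the eigenvalues, $p=2$ and $r=\alpha+1+d/2$. In Section~\ref{sec:stop} we now choose $j_0=0$ and
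\[
\mu_j=h_j^{-2}+\omega(\delta_j)/\delta_j,\qquad\text{so that}\quad\rho_j=h_j^{-2}\delta_j+\omega(\delta_j).
\]
Note that $\rho_j\le\rho_{j+1}\lesssim\rho_j$. Let $Q_j$ be the diagonal operator with entries $q(\xi_{ji})$. By \eqref{eq:prior}, $n\Gamma_j\KK=\mu_jQ_j^{-1}$.

Since $v=f-g(\cdot,u)$, we centre the prior for $v$ at $-g(\cdot,\hat u_j)$, and require $\hat u_j$ to be the resulting posterior mean of $u$. Under a prior $\mathcal N(v_*,\Gamma_j)$, the posterior mean $\hat v$ is characterised by $\hat v-v_*=n\Gamma_j\KK(Y-\KK\hat v)$. Our requirement is therefore
\[
-\Delta\hat u_j+g(\cdot,\hat u_j)=\mu_jQ_j^{-1}(Y-\hat u_j).
\]
Almost surely $Y\in H_d^{-r}$, so $Q_j^{-1}Y\in H_d^r$. Since $Q_j^{-1}$ is bounded and positive on $L^2$, this is again the Euler--Lagrange equation of a strictly convex coercive functional, and it has a unique solution. Denote its right-hand side by $\hat f_j\in H_d^r$. Then
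\begin{equation}\label{eq:lav}
\hat u_j=G(\hat f_j),\qquad Q_j\hat f_j=\mu_j(Y-\hat u_j).
\end{equation}
We define $\Pi_j^*(\cdot\mid Y)$ as the posterior law of $v+g(\cdot,\hat u_j)$. Thus
\[
\Pi_j^*(\cdot\mid Y)=\mathcal N(\hat f_j,\Sigma_j),\qquad\Sigma_j=(\Gamma_j^{-1}+n\KK^2)^{-1}.
\]
This is an empirical Bayes posterior. It belongs to the prior $f\sim\mathcal N(0,\Gamma_j)$ in the model where the reaction term is held fixed at its fitted value.

The rule \eqref{eq:T} again stops the computation. Residuals of the same size can mean different errors in $f$, according to whether $g$ is steep or flat where they occur. We therefore report the earliest computed level that is compatible with the later ones:
\begin{equation}\label{eq:back}
\hj=\min\big\{j\le T:\ |Y-\hat u_j|_j\le\kappa\delta_j\ \text{ and }\ \|\hat f_j-\hat f_l\|\le\kappa\rho_l\text{ for }l=j,\dots,T\big\}.
\end{equation}
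This set contains $T$ if $T<J$. If it is empty we put $\hj=J$.

\subsection{A Stability Estimate in Weak Norms}

Put $[F]_j=|Q_jF|_j$. This is the sequence norm with weights $(1\vee\xi_{ji})^r(1\wedge\xi_{ji})^{\bar\beta}$. Let $|F|_j^*$ be the dual norm of $|\cdot|_j$, which has weights $(1\vee\xi_{ji})^r$. Comparing weights gives
\begin{gather}
|F|_j^*\le\|F\|+[F]_j,\qquad t_j(F)^2\le[F]_j^2\le\langle Q_jF,F\rangle,\label{eq:w1}\\
[F]_{j+m}\le2^{-rm}[F]_j,\qquad[F]_j\le h_j^\beta\|F\|_\beta\quad(r\le\beta\le\bar\beta).\label{eq:w2}
\end{gather}

\begin{proposition}\label{prop:stab}
There is $C_1$, depending only on $\OO$ and $r>d/2$, such that for all $j\ge0$ and $f,f'\in H_d^r$ the differences $F=f-f'$ and $w=G(f)-G(f')$ satisfy
\[
\|F\|\le[F]_j+C_1\big(h_j^{-2}|w|_j+\omega(|w|_j)\big)\le[F]_j+C_1\big(\mu_j|w|_j+\rho_j\big).
\]
\end{proposition}

The point is that $\omega$ acts on $|w|_j$ and not on $\|w\|$, so oscillations of $w$ below the scale $h_j$ need not be estimated. The proof shows that where $F$ has a definite sign and $w$ is small, $w$ has that sign too, and hence cannot cancel in local averages.

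\begin{proof}
The second inequality follows from \eqref{eq:concave} with $s=\delta_j$. To prove the first, write $h=h_j$ and $\Phi=g(\cdot,G(f))-g(\cdot,G(f'))$. Then
\begin{equation}\label{eq:diff}
-\Delta w+\Phi=F,\qquad\Phi w\ge0,\qquad|\Phi|\le\omega(|w|).
\end{equation}
All constants below depend only on $\OO$ and $r$.

\emph{Step 1: reduction to cubes on which $F$ has a sign.}
Let $\tilde F$ be the extension of $F$ from Lemma~\ref{lem:sob}, and put $F_h=\tilde F(h\,\cdot)$. By scaling,
\[
h^{d/2}\|F_h\|_{H^r(\mathbb R^d)}\lesssim\|F\|+h^r\|F\|_r\le2|F|_j^* .
\]
Fix $0<a<1\wedge(r-d/2)$. The Sobolev embedding on the unit lattice cubes $U$ gives
\[
\sum_U\|F_h\|_{C^a(U)}^2\lesssim\sum_U\|F_h\|_{H^r(U)}^2\lesssim\|F_h\|_{H^r(\mathbb R^d)}^2 .
\]
Divide each cube $hU$ into $M^d$ closed cubes $D$ of side $\ell=h/M$. Then $\sum_D\ell^d(\operatorname{osc}_D\tilde F)^2\lesssim M^{-2a}(|F|_j^*)^2$. Fix $M$ so large that this sum is at most $(|F|_j^*/4)^2$.

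For $D\subset\OO$ put $F_D=\min_D|F|$, so that $|F|\le F_D+\operatorname{osc}_D\tilde F$ on $D$. If $D$ meets $\partial\OO$, then $\tilde F$ has a zero in $D$, and $|\tilde F|\le\operatorname{osc}_D\tilde F$ on $D$. Hence
\begin{equation}\label{eq:s1}
\|F\|\le\Big(\sum_{D\subset\OO}\ell^dF_D^2\Big)^{1/2}+\tfrac14\big(\|F\|+[F]_j\big).
\end{equation}

\emph{Step 2: an estimate on one cube.}
Fix $b\in C_c^\infty(B(0,1/8))$ with $b\ge0$ and $\int b=1$. For a cube $D\subset\OO$ with centre $x_D$, put
\[
b_D=\ell^{-d}b((\cdot-x_D)/\ell),\qquad w_D=\langle w,b_D\rangle,\qquad W_D=\ell^{-d/2}\|w\|_{L^2(D)} .
\]
We claim that
\begin{equation}\label{eq:s2}
F_D\le C\ell^{-2}W_D+\omega(|w_D|).
\end{equation}
We may assume $F_D>0$. Then the continuous function $F$ has constant sign on $D$, and after exchanging $f$ and $f'$ if necessary, $F\ge F_D$ on $D$. By \eqref{eq:diff},
\begin{equation}\label{eq:neg}
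-\Delta w\ge F_D\quad\text{a.e.\ on }D\cap\{w<0\}.
\end{equation}
By Lemma~\ref{lem:kato}, $(-w)_+$ is subharmonic in the interior of $D$. The mean value inequality on balls of radius $\ell/8$ gives $-w\le S:=C'W_D$ a.e.\ on $B:=B(x_D,3\ell/8)$.

Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on $B(x_D,\ell/8)$, equals $1$ outside $B(x_D,\ell/4)$, and satisfies $|\Delta\chi|\le C''\ell^{-2}$. If $F_D\le C''\ell^{-2}S$, then \eqref{eq:s2} holds. Otherwise consider $z=(-w-S\chi)_+$ on $B$. It vanishes outside $B(x_D,\ell/4)$, so $z\in H_0^1(B)$. Moreover $w<0$ wherever $z>0$. By \eqref{eq:neg},
\[
\int_B|\nabla z|^2=\int_Bz\,(\Delta w+S\Delta\chi)\le\big(C''\ell^{-2}S-F_D\big)\int_Bz\le0 .
\]
Thus $z=0$, and so $w\ge0$ on the support of $b_D$. Testing \eqref{eq:diff} with $b_D$ and using Jensen's inequality, we obtain
\[
F_D\le\langle F,b_D\rangle\le-\langle w,\Delta b_D\rangle+\int\omega(|w|)\,b_D
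\le\|\Delta b\|_{L^2}\,\ell^{-2}W_D+\omega(w_D).
\]
This proves \eqref{eq:s2}.

\emph{Step 3: summation.}
Let $\bar w=\sum_{D\subset\OO}w_D\mathbf 1_D$ and $\Psi=\sum_{D\subset\OO}\ell^dw_Db_D\in C_c^\infty(\OO)$. The $b_D$ have disjoint supports, so $\|\Delta^t\Psi\|=\ell^{-2t}\|\Delta^tb\|_{L^2}\|\bar w\|$ for all integers $t\ge0$. Taking $t\ge r/2$, and recalling that $h/\ell=M$ is fixed, we get
\[
|\Psi|_j^*\le\|\Psi\|+h^{2t}\|\Delta^t\Psi\|\lesssim\|\bar w\|.
\]
Since $\|\bar w\|^2=\langle w,\Psi\rangle\le|w|_j|\Psi|_j^*$, it follows that $\|\bar w\|\lesssim|w|_j$. Now \eqref{eq:s2} and \eqref{eq:concave} give
\begin{equation}\label{eq:s3}
\Big(\sum_{D\subset\OO}\ell^dF_D^2\Big)^{1/2}\le C\ell^{-2}\|w\|+\|\omega(|\bar w|)\|\le\bar C\big(h^{-2}\|w\|+\omega(|w|_j)\big).
\end{equation}

\emph{Step 4: removal of $\|w\|$.}
For $0<\vartheta\le1$, split the coordinates of $w$ at $\xi_{ji}=1/\vartheta$. By \eqref{eq:mono}, $\|\nabla w\|\le(\|F\|\|w\|)^{1/2}$, and so
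\[
\|w\|\le\vartheta^{-r}|w|_j+\vartheta h\|\nabla w\|\le\vartheta^{-r}|w|_j+\tfrac12\|w\|+\tfrac12\vartheta^2h^2\|F\|.
\]
Thus $h^{-2}\|w\|\le2\vartheta^{-r}h^{-2}|w|_j+\vartheta^2\|F\|$. Choose $\vartheta$ with $\bar C\vartheta^2\le1/4$, and insert this bound in \eqref{eq:s3} and \eqref{eq:s1}. The resulting term $\frac12\|F\|$ is absorbed on the left.
\end{proof}

\subsection{Contraction, Optimality and Coverage}

\begin{lemma}\label{lem:fixed}
There is $C_2$, depending only on $\OO$ and $r$, with the following property. If $f_0\in H_d^r$ and $|\zeta|_j\le2\delta_j$, then $F=\hat f_j-f_0$ and $w=\hat u_j-u_0$ satisfy
\[
\|F\|+\mu_j|w|_j+\mu_j^{1/2}\|\nabla w\|\le C_2\big([f_0]_j+\rho_j\big).
\]
\end{lemma}
\begin{proof}
Put $A=[f_0]_j+\rho_j$. By \eqref{eq:lav}, $Q_jF+\mu_jw=\mu_j\zeta-Q_jf_0$, and the right-hand side has $|\cdot|_j$-norm at most $2A$. We take the norm of this identity, and we also pair it with $F$ using \eqref{eq:mono} and \eqref{eq:w1}. This gives
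\[
\mu_j|w|_j\le2A+[F]_j,\qquad[F]_j^2+\mu_j\|\nabla w\|^2\le2A\big(\|F\|+[F]_j\big).
\]
Proposition~\ref{prop:stab} and the first inequality yield $\|F\|\le(1+C_1)[F]_j+3C_1A$. The second inequality then gives $[F]_j^2\le2(2+C_1)A[F]_j+6C_1A^2$, so $[F]_j\lesssim A$. All three bounds follow.
\end{proof}

\begin{theorem}[Contraction]\label{thm:source}
Let $\kappa\ge5C_2+2$, $r\le\beta\le\bar\beta$ and $R>0$, and let $\epsilon_n^*$ be as in \eqref{eq:star}. There is a constant $C$ such that, with probability tending to one uniformly over $\|f_0\|_\beta\le R$,
\[
\int\|f-f_0\|^2\,d\Pi_\hj^*(f\mid Y)\le C(\epsilon_n^*)^2 .
\]
In particular, $\Pi_\hj^*(\cdot\mid Y)$ contracts to $f_0$ at the rate $\epsilon_n^*$.
\end{theorem}
\begin{proof}
Let $j^*$ now be the first level with $Rh_j^\beta\le\rho_j$. For each fixed $j$ we have $\rho_j\to0$, so $j^*\to\infty$ and $P(E_{j^*})\to1$. Also $h_{j^*}\gtrsim n^{-1/(2\beta+4+d)}$, so $J-j^*\to\infty$. For $h\le h_{j^*}$, the last two terms in \eqref{eq:star} sum to $\gtrsim\rho_{j^*}$. For $h>h_{j^*}$, we have $h^\beta\gtrsim Rh_{j^*-1}^\beta>\rho_{j^*-1}\gtrsim\rho_{j^*}$. Hence $\rho_{j^*}\lesssim\epsilon_n^*$. By \eqref{eq:w2}, $[f_0]_l\le\rho_l$ for all $l\ge j^*$.

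We first show that $\hj\le j^*$ on $E_{j^*}$. This is clear if $T\le j^*$. Otherwise Lemma~\ref{lem:fixed} gives $|Y-\hat u_{j^*}|_{j^*}\le(2C_2+2)\delta_{j^*}$ and $\|\hat f_{j^*}-\hat f_l\|\le4C_2\rho_l$ for $l\ge j^*$. So $j^*$ belongs to the set in \eqref{eq:back}.

Next we prove that, for a constant $C_3=C_3(\OO,r,\kappa)$,
\begin{equation}\label{eq:oracle}
\|\hat f_\hj-f_0\|\le C_3\big([f_0]_l+\rho_l\big)\qquad\text{whenever }\hj\le l\le J\text{ and }|\zeta|_l\le2\delta_l .
\end{equation}
If $l\le T$, then $\|\hat f_\hj-\hat f_l\|\le\kappa\rho_l$, and Lemma~\ref{lem:fixed} at level $l$ gives the claim. If $l>T$, then $T<J$ and the inequalities in \eqref{eq:T} hold at $T$. By \eqref{eq:w2} and \eqref{eq:lav},
\[
[\hat f_T]_l\le[\hat f_T]_T=\mu_T|Y-\hat u_T|_T\le\kappa\rho_T\le\kappa\rho_l,\qquad
|\hat u_T-u_0|_l\le(\kappa+2)\delta_l .
\]
Proposition~\ref{prop:stab} at level $l$ gives $\|\hat f_T-f_0\|\lesssim[f_0]_l+\rho_l$. Since $\|\hat f_\hj-\hat f_T\|\le\kappa\rho_T$, \eqref{eq:oracle} follows. Taking $l=j^*$, we obtain $\|\hat f_\hj-f_0\|\lesssim\epsilon_n^*$ on $E_{j^*}$.

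Finally, $\mu_j\ge h_j^{-2}$ implies that the $i$th eigenvalue of $\Sigma_j$ is at most
\[
\min\{\nu_i^4/n,\ \Gamma_{ji}\}\le n^{-1}\mu_j^2(1\vee\xi_{ji})^{-2\alpha-d}.
\]
By \eqref{eq:sum}, $\operatorname{tr}\Sigma_j\lesssim\rho_j^2$. As $\hj\le j^*$, the posterior variance is $\lesssim(\epsilon_n^*)^2$.
\end{proof}

\begin{remark}[The iteration stops early]
On $E_{j^*}$ we have $T\le j$ for every $j\ge j^*$ with $\omega(\delta_j)\le h_j^{-2}\delta_j$. Indeed, then $\mu_j\le2h_j^{-2}$, and Lemma~\ref{lem:fixed} gives $\|w\|\le|w|_j+h_j\|\nabla w\|\le5C_2\delta_j$. Hence $|Y-\hat u_j|_l\le\kappa\delta_l$ for all $l\ge j$.
\end{remark}

\begin{theorem}[Minimax rate]\label{thm:source-lower}
Suppose in addition that $g(x,0)=0$, and that $g(x,t)\ge c_*\omega(t)$ for some $c_*>0$, all $x\in\OO$ and all $0\le t\le1$. For all $\beta,R>0$ there is $c_2>0$ such that, for large $n$ and every estimator $\tilde f$,
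\[
\sup_{\|f_0\|_\beta\le R}P_{f_0}\big(\|\tilde f-f_0\|\ge c_2\epsilon_n^*\big)\ge\frac12 .
\]
For every $\beta>d/2$, $\epsilon_n^*$ is the minimax rate over $\{\|f_0\|_\beta\le R\}$.
\end{theorem}
\begin{proof}
Write $\delta=(nh^d)^{-1/2}$. For large $n$, continuity gives $h\in(0,1)$ with $h^\beta=h^{-2}\delta+\omega(\delta)$. Then $h\to0$, $\delta\le1$ and $\epsilon_n^*\le2h^\beta$. Take $b\ne0$ in \eqref{eq:bump} with $0\le b\le1$, and let $0<a\le1$. We use the comparison principle for \eqref{eq:source}, which follows by testing with the positive part of the difference of a subsolution and a supersolution.

If $h^{-2}\delta\ge h^\beta/2$, put $f_\theta=-ah^{\beta+2}\Delta(b_\theta)=-ah^\beta(\Delta b)_\theta$. Since $tg(x,t)\ge0$, the function $ah^{\beta+2}b_\theta\ge0$ is a supersolution and $ah^{\beta+2}(b_\theta-1)\le0$ is a subsolution. Hence $|G(f_\theta)|\le ah^{\beta+2}\le2a\delta$.

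Otherwise $\omega(\delta)\ge h^\beta/2$, and we put $f_\theta=\frac12ac_*h^\beta b_\theta$. Then
\[
0\le f_\theta\le ac_*\omega(\delta)\le c_*\omega(a\delta)\le g(\cdot,a\delta).
\]
Comparison with the constants $0$ and $a\delta$ gives $0\le G(f_\theta)\le a\delta$.

In both cases $G(0)=0$, $n\|G(f_\theta)\|^2\lesssim a^2N$, and $\|f_\theta\|_\beta\lesssim a$ by \eqref{eq:bump}. For a small fixed $a$, Lemma~\ref{lem:fano} applies with $s\asymp h^\beta$ and proves the lower bound.

For the upper bound, note that the definition of $\hat f_\hj$ by \eqref{eq:lav}, \eqref{eq:T} and \eqref{eq:back}, and the bound on $\|\hat f_\hj-f_0\|$, use only $r>d/2$. The condition $\alpha>0$ served only to bound $\operatorname{tr}\Sigma_j$. For the estimator we may thus take any $r\in(d/2,\beta]$ and $\bar\beta\ge\beta\vee2r$.
\end{proof}

\begin{corollary}[Coverage]\label{cor:cover2}
In the setting of Theorem~\ref{thm:source}, let $\eta\in(0,1)$ and $L_0\ge1$. There is $\Lambda$, independent of $\beta$ and $R$, such that the ball $\{f:\|f-\hat f_\hj\|\le\Lambda\rho_\hj\}$ has posterior mass at least $1-\eta$ and radius $O_P(\epsilon_n^*)$. For large $n$ its coverage is at least $1-\eta$, uniformly over $\|f_0\|_\beta\le R$ with $[f_0]_j\le L_0\,t_j(f_0)$ for all $j$.
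\end{corollary}
The last condition holds for some $L_0$ if $|f_{0,i}|\asymp i^{-1/2-\beta'/d}$ with $r<\beta'<\bar\beta$.
\begin{proof}
The first two claims follow from $\operatorname{tr}\Sigma_j\lesssim\rho_j^2$ and from $\hj\le j^*$ on $E_{j^*}$. By \eqref{eq:event}, we can choose $m$ with $P(E_m)\ge1-\eta$ and $C_3L_02^{-rm}\le1/2$. For large $n$ we have $m\le j^*\le J-m$. Work on $E_m$ and put $X=\|\hat f_\hj-f_0\|$. By \eqref{eq:w1}, \eqref{eq:lav} and \eqref{eq:back},
\[
t_\hj(f_0)\le[\hat f_\hj]_\hj+X\le\kappa\rho_\hj+X .
\]
Now \eqref{eq:oracle} with $l=\hj+m$ and \eqref{eq:w2} give $X\le\frac12(\kappa\rho_\hj+X)+C_3\rho_{\hj+m}$. Hence $X\lesssim\rho_\hj$.
\end{proof}

\section{Examples: Theoretical Results}\label{sec:examples}

\subsection{Reaction of Fractional Order}\label{sec:ex-frac}

Equation \eqref{eq:frac} satisfies the hypotheses of all four theorems, with $p=2$, $k=0$ and $\omega(t)\asymp t^\gamma$. Each rate has the form $n^{-a}$, with the following exponents. The last column takes $d=2$, $\alpha=1$, $\beta=3$ and $\gamma=1/2$.
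\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lccc}
Result & Class & Exponent $a$ & Example\\\hline
\cite[Theorem 3.1]{TH} & $v_0\in H_d^\beta$ & $\dfrac{\gamma(\beta-\alpha-d/2)}{2\beta+5}$ & $1/22$\\
$\omega$ applied to the minimax rate for $v_0$ & $v_0\in H_d^\beta$ & $\dfrac{\gamma\beta}{2\beta+4+d}$ & $1/8$\\
Theorems \ref{thm:main} and \ref{thm:lower} (optimal) & $v_0\in H_d^\beta$ & $\dfrac{\min\{\beta,\gamma(\beta+2)\}}{2\beta+4+d}$ & $5/24$\\
Theorems \ref{thm:source} and \ref{thm:source-lower} (optimal) & $f_0\in H_d^\beta$ & $\dfrac{\beta}{2\max\{\beta+2,\beta/\gamma\}+d}$ & $3/14$
\end{tabular}
\end{center}
For $\gamma\ge\beta/(\beta+2)$, both optimal rates equal the rate for the Poisson equation. For smaller $\gamma$, the two exponents are $\gamma s/(2s+d)$ with $s=\beta+2$ and with $s=\beta/\gamma>\beta+2$ respectively. A smoothness ball for $f_0$ is then strictly easier than the corresponding ball for $v_0$. When $u_0$ crosses zero transversally, the first three rows apply only with $\beta<\gamma+1/2$, whereas the last row uses the full smoothness of $f_0$.

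\subsection{Schr\"odinger and Allen--Cahn Equations}

Let $d\le3$, so that $\KK=(-\Delta)^{-1}$ maps $L^2$ boundedly into $L^\infty$. For $-\Delta u+fu=0$, write $u=\KK v+\tilde g$, where $\tilde g$ is the harmonic extension of the boundary data, and suppose that $\inf u_0>0$. Near $v_0$ the function $u$ stays bounded away from zero, and $e(v)=-v/u$ satisfies
\[
e(v)-f_0=-\frac{(v-v_0)+f_0\,\KK(v-v_0)}{u}.
\]
For $-\Delta u+u^3-u=f$, the map $e(v)=v+(\KK v)^3-\KK v$ is Lipschitz on bounded sets. In both cases Assumption~\ref{ass:e} holds with $\omega=0$. Theorem~\ref{thm:main} gives the rate $n^{-\beta/(2\beta+4+d)}$, in place of the rate $n^{-(\beta-\alpha-d/2)/(2\beta+5)}$ from \eqref{eq:old}.

\section{Conclusion}\label{sec:concl}

Early stopping can tune a Gaussian prior for a semilinear PDE at the minimax rate, even when the non-linearity is only continuous. Over smoothness classes for $\LL u$, the modulus of continuity acts on the error in those derivatives of $u$ that enter the non-linearity. Over smoothness classes for the source of a monotone equation, it acts only on the noise level of local averages of $u$.

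Our results concern the white noise model and the spectral Sobolev scale, which includes boundary conditions, as do the contraction results of \cite{TH}. Our credible sets are enlarged by a constant, and in Corollary~\ref{cor:cover2} the radius is set by $\rho_\hj$ and not by a posterior quantile. Section~\ref{sec:source} uses the known modulus $\omega$ and a sufficiently large threshold $\kappa$. It also relies on the maximum principle. We do not know whether \eqref{eq:star} remains the minimax rate for $\beta\le d/2$, or what replaces it for operators of higher order.

\appendix
\section{Results from the Literature}\label{app}

The first lemma combines the Varshamov--Gilbert bound with Fano's method, see \cite[Lemma 2.9 and Theorem 2.5]{Tsy}.

\begin{lemma}\label{lem:fano}
Let $N$ exceed a universal constant. For $\theta\in\{0,1\}^N$ let $u_\theta,f_\theta\in L^2(\OO)$, with $u_\theta=0$ for $\theta=0$, and let $P_\theta$ be the law of $u_\theta+n^{-1/2}\Xi$. Suppose that for some $s>0$ and all $\theta,\theta'$,
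\[
n\|u_\theta\|^2\le N/100,\qquad\|f_\theta-f_{\theta'}\|^2\ge s^2\,\#\{i:\theta_i\ne\theta_i'\}/N .
\]
Then $\max_\theta P_\theta(\|\tilde f-f_\theta\|\ge s/6)\ge1/2$ for every estimator $\tilde f$.
\end{lemma}

The next lemma follows from elliptic regularity, interpolation, the Sobolev embedding and Stein's extension theorem \cite[Chapter VI]{Ste}.

\begin{lemma}\label{lem:sob}
Let $H_d^r$ be the scale of the Dirichlet Laplacian on a bounded smooth domain, with $r>d/2$. Every $F\in H_d^r$ has a continuous extension $\tilde F$ to $\mathbb R^d$ that vanishes on $\partial\OO$ and satisfies $\|\tilde F\|_{L^2(\mathbb R^d)}\lesssim\|F\|$ and $\|\tilde F\|_{H^r(\mathbb R^d)}\lesssim\|F\|_r$.
\end{lemma}

\begin{lemma}[Kato's inequality \cite{Kato}]\label{lem:kato}
If $z\in H^2(U)$ for an open set $U\subset\mathbb R^d$, then $\Delta z_+\ge\mathbf 1_{\{z>0\}}\Delta z$ on $U$ in the sense of distributions.
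\end{lemma}

\begin{thebibliography}{99}\small
\bibitem{AP} H.~W. Alt and D.~Phillips. A free boundary problem for semilinear elliptic equations. \emph{J. Reine Angew. Math.} 368, 1986.
\bibitem{BHR1} G.~Blanchard, M.~Hoffmann and M.~Rei\ss. Early stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 12, 2018.
\bibitem{BHR2} G.~Blanchard, M.~Hoffmann and M.~Rei\ss. Optimal adaptation for early stopping in statistical inverse problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 2018.
\bibitem{BM} G.~Blanchard and P.~Math\'e. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. \emph{Inverse Problems} 28, 2012.
\bibitem{BH} R.~I. Bo\c{t} and B.~Hofmann. Conditional stability versus ill-posedness for operator equations with monotone operators in Hilbert space. arXiv:1607.05737.
\bibitem{Caf} L.~A. Caffarelli. The obstacle problem revisited. \emph{J. Fourier Anal. Appl.} 4, 1998.
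\bibitem{GS} M.~Giordano and B.~Szab\'o. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.
\bibitem{HKR} B.~Hofmann, B.~Kaltenbacher and E.~Resmerita. Lavrentiev's regularization method in Hilbert spaces revisited. arXiv:1506.01803.
\bibitem{J1} T.~Jahn. Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. arXiv:2104.06184.
\bibitem{J2} T.~Jahn. Discretisation-adaptive regularisation of statistical inverse problems. arXiv:2204.14037.
\bibitem{Kato} T.~Kato. Schr\"odinger operators with singular potentials. \emph{Israel J. Math.} 13, 1972.
\bibitem{KSV} G.~Koers, B.~Szab\'o and A.~van der Vaart. Linear methods for non-linear inverse problems. arXiv:2411.19797.
\bibitem{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
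\bibitem{NGW} R.~Nickl, S.~van de Geer and S.~Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{SSD} A.~Singh, H.~Sharma and K.~Davuluri. Iterated Lavrentiev regularization under random noise: variational source conditions and rates in expectation. arXiv:2610.26965.
\bibitem{St} B.~Stankewitz. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. \emph{Electron. J. Stat.} 14, 2020.
\bibitem{Ste} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{SVZ1} B.~Szab\'o, A.~van der Vaart and H.~van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Stat.} 7, 2013.
\bibitem{SVZ2} B.~Szab\'o, A.~van der Vaart and H.~van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.} 43, 2015.
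\bibitem{T} M.~Tienstra. Early stopping for ensemble Kalman--Bucy inversion. arXiv:2403.18353.
\bibitem{TH} M.~Tienstra and G.~Hastermann. Hyperparameter selection via early stopping for Bayesian semilinear PDEs. arXiv:2510.18547.
\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{W} S.~Wang. Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.
\end{thebibliography}

\end{document}
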